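# Plain relaxation makes the primal-dual hybrid gradient method converge under sharp step size conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Without extrapolation, the primal-dual hybrid gradient method (PDHG), also called the Arrow–Hurwicz method, can fail to converge for every choice of constant step sizes. The usual remedies extrapolate, or correct the step by a matrix built from the coupling matrix $A$. We prove that it suffices to shorten the step by a suitable constant factor $\gamma\in(0,1)$. Consider convex-concave saddle point problems with bilinear coupling and a nonempty solution set, and let $r,s$ be the proximal parameters. For $\gamma\le 2-\sqrt2$, the relaxed iterates converge on all such problems if and only if $rs>\gamma(2-\gamma)\rho(A^TA)/4$. They converge on all such problems for every $\gamma\in(0,1)$ if and only if $rs\ge\rho(A^TA)/2$. Under either condition the ergodic rate is $\mathcal O(1/t)$, and convergence is linear on piecewise linear-quadratic problems. The proofs use the cyclic monotonicity of subdifferentials. With general monotone operators in their place, the method can diverge for every choice of $r,s,\gamma$.

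**Keywords** Arrow–Hurwicz method · Convergence rate · Cyclic monotonicity · Primal-dual hybrid gradient method · Relaxation · Saddle point problem

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big\{\Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y)\big\}.\tag{1}$$

Here $\mathcal X\subset\Re^n$ and $\mathcal Y\subset\Re^m$ are closed and convex, $\theta_1:\Re^n\to\Re$ and $\theta_2:\Re^m\to\Re$ are convex, and a saddle point is assumed to exist. No smoothness, strong convexity or boundedness is required. Linear programs, matrix games and total variation models all have this form.

From $u^k=(x^k,y^k)$ and parameters $r,s>0$, one step of PDHG [1,22] computes $\tilde u^k=(\tilde x^k,\tilde y^k)$ by

$$\begin{cases}\tilde x^k=\arg\min\big\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\ \big|\ x\in\mathcal X\big\},\\ \tilde y^k=\arg\max\big\{\Phi(\tilde x^k,y)-\frac s2\|y-y^k\|^2\ \big|\ y\in\mathcal Y\big\}.\end{cases}\tag{2}$$

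The original method takes $u^{k+1}=\tilde u^k$. It converges under special step size rules or strong convexity [3,7,10], but not in general, however small the constant steps are [9,10]. Ergodic rates were recently obtained for matrix games [14] and for bounded problems with Lipschitz terms [17]. These results concern averages, and the iterates themselves may still cycle.

One remedy is to use $\tilde x^k+\tau(\tilde x^k-x^k)$ in the $y$-subproblem [4]. For $\tau>1/2$ this converges when $rs>(1+2\tau)\rho(A^TA)/4$, where $\rho$ is the spectral radius [2]. Upadhyaya [18] gives a sufficient condition for $0<\tau\le1/2$, whose admissible steps shrink to zero with $\tau$. Relaxation is well understood for $\tau=1$ and $rs>\rho(A^TA)$, because the method is then a proximal point algorithm [6,11].

Another remedy keeps (2) as a predictor and corrects it. With the triangular matrix $Q$ in (6), He and Yuan [11] move along $Q(\tilde u^k-u^k)$. Xu [20] moves along the twin direction $Q^{-T}(\tilde u^k-u^k)$, and proves convergence and an ergodic $\mathcal O(1/t)$ rate for $rs>\rho(A^TA)/4$. Both corrections involve $A$ and a computed step length.

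We ask whether the matrix is needed at all, and study the update

$$u^{k+1}=u^k-\gamma(u^k-\tilde u^k),\qquad 0<\gamma<1.\tag{3}$$

Averaging of this kind is known to damp rotation in smooth unconstrained games [5]. We know of no earlier convergence theorem for (2)–(3) on the general problem (1). Our two main results are as follows.

- For $\gamma\le2-\sqrt2$, the method converges on every problem (1) exactly when $rs>\gamma(2-\gamma)\rho(A^TA)/4$. Thus the midpoint rule $\gamma=1/2$ needs only $rs>3\rho(A^TA)/16$, and every pair $r,s>0$ is admissible for small $\gamma$.
- The method converges on every problem (1) for all $\gamma\in(0,1)$ exactly when $rs\ge\rho(A^TA)/2$. In this range, an arbitrarily small amount of damping repairs PDHG.

The analysis uses the multipliers of Zames and Falb [21] and of Willems and Brockett [19], together with a continuation argument of the type in [13]. These tools were brought to the study of optimization algorithms in [12]. The main work here is to construct multipliers that reach the exact thresholds, and to apply them without strong convexity.

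Section 2 collects preliminaries. Section 3 states the method and constructs the multipliers. Section 4 proves convergence and rates, and Section 5 shows that both conditions are sharp.

## 2 Preliminaries

### 2.1 The optimality condition for problem (1)

Write $u=(x,y)$, $\mathcal U=\mathcal X\times\mathcal Y$ and $\theta(u)=\theta_1(x)+\theta_2(y)$. The two blocks of any other vector $v$ are denoted by $v_1,v_2$. Put

$$F=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad G(v,u)=\theta(v)-\theta(u)+(v-u)^TFu.\tag{4}$$

Then $G(v,u)=\Phi(v_1,y)-\Phi(x,v_2)$ is the primal-dual gap, and it is convex in $v$. A point $u^*\in\mathcal U$ belongs to the solution set $\mathcal U^*$ if and only if $G(v,u^*)\ge0$ for all $v\in\mathcal U$.

Let $f_1$ and $f_2$ be $\theta_1$ and $\theta_2$ plus the indicator functions of $\mathcal X$ and $\mathcal Y$, and let $f(u)=f_1(x)+f_2(y)$. The optimality condition can then be written as $-Fu^*\in\partial f(u^*)$.

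### 2.2 VI-structure of the PDHG step

With the residual $e^k=u^k-\tilde u^k$, step (2) is equivalent to

$$Qe^k-F\tilde u^k\in\partial f(\tilde u^k),\tag{5}$$

where

$$Q=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix}=P-\tfrac12F,\qquad P=\tfrac12(Q+Q^T).\tag{6}$$

We do not assume that $P$ is positive definite. From (5) we get the variational inequality (VI)

$$G(\tilde u^k,u)-G(v,u)\le(\tilde u^k-v)^T\big\{Qe^k-F(\tilde u^k-u)\big\},\qquad\forall\,u,v\in\mathcal U.\tag{7}$$

### 2.3 A normalization

Set

$$\kappa=\frac{\rho(A^TA)}{rs},\qquad\beta=1-\gamma.$$

Replacing $x,y,A$ by $\sqrt r\,x$, $\sqrt s\,y$, $A/\sqrt{rs}$, we assume in all proofs that $r=s=1$ and $\|A\|^2=\kappa$. In the original variables, $\|u\|^2$ therefore stands for $r\|x\|^2+s\|y\|^2$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and $\kappa$, and may change from line to line.

### 2.4 Multipliers

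A *multiplier* is a function $M(z)=\sum_{j\in\mathbb Z}\mu_jz^j$ on the unit circle whose coefficients are real and satisfy

$$\mu_j\le0\quad(j\ne0),\qquad\sum_j|\mu_j|\sqrt{1+|j|}<\infty.$$

The next lemma is classical [19,21].

**Lemma 1** *Let $\varphi$ be convex with $\varphi\ge\varphi(0)=0$. Let $(a^k)$ and $(b^k)$ be square summable on $\mathbb Z$, with $b^k\in\partial\varphi(a^k)$. Then every multiplier satisfies*

$$\sum_{j,k}\mu_j\langle b^{k+j},a^k\rangle\ge M(1)\sum_k\langle b^k,a^k\rangle.$$

*Proof* Since $0\le\varphi(a^k)\le\langle b^k,a^k\rangle$, the values $\varphi(a^k)$ are summable. Sum the inequality

$$\langle b^{k+j},a^{k+j}-a^k\rangle\ge\varphi(a^{k+j})-\varphi(a^k)$$

over $k$ to get $\sum_k\langle b^{k+j},a^k\rangle\le\sum_k\langle b^k,a^k\rangle$, with equality for $j=0$. Now multiply by $\mu_j$ and sum over $j$. □

## 3 Algorithm

### 3.1 Motivation

The directions $Qe^k$ and $Q^{-T}e^k$ both come from the inequality

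$$(u^k-u^*)^TQe^k\ge(e^k)^TPe^k,$$

which uses only the monotonicity of $\partial f$. No argument based on monotonicity alone can justify the direction $e^k$.

**Proposition 1** *For every $\kappa>0$ there are a matrix $A$ with $\|A\|^2=\kappa$ and monotone linear maps on $\Re^2$ with the following property. If these maps replace $\partial f_1$ and $\partial f_2$ in* (5)*, then* (3) *has unbounded orbits for every $\gamma>0$.*

*Proof* Identify $\Re^2$ with $\mathbb C$. Take $A=aI$ with $a=\sqrt\kappa$, and let both maps be multiplication by $i\lambda$, where $\lambda$ is real. They are skew, hence monotone, and the origin is a solution. The predictor is

$$(1+i\lambda)\tilde x=x+ay,\qquad(1+i\lambda)\tilde y=y-a\tilde x.$$

Its eigenvalues solve $((1+i\lambda)\zeta-1)^2+a^2\zeta=0$. At $\lambda=a$ there is a simple root $\zeta=1$, and $d\zeta/d\lambda=2/(2i-a)$ has negative real part. Hence $\operatorname{Re}\zeta>1$ for $\lambda$ slightly below $a$. Then $|1-\gamma+\gamma\zeta|>1$ for all $\gamma>0$. □

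Lemma 1 supplies the information that monotonicity misses: it compares different iterates with each other.

### 3.2 The relaxed primal-dual hybrid gradient method

> **Prediction step.** Compute $\tilde u^k$ from $u^k$ by (2).
>
> **Correction step.** Set $u^{k+1}=(1-\gamma)u^k+\gamma\tilde u^k$.
>
> **Convergence condition.** One of the following holds:
>
> (C1) $\quad0<\gamma\le2-\sqrt2\quad$ and $\quad rs>\gamma(2-\gamma)\rho(A^TA)/4$;
>
> (C2) $\quad0<\gamma<1\quad$ and $\quad rs\ge\rho(A^TA)/2$.

For any $r,s>0$ and $A\ne0$, the choice $\gamma=\min\{1/2,\ 2rs/\rho(A^TA)\}$ satisfies (C1).

### 3.3 Two certificates

For $z=e^{i\omega}$ define

$$D=z-\beta,\qquad g=\frac\gamma D,\qquad h=1-g=\frac{z-1}D.$$

Under (3), $g$ and $-h$ are the transfer functions from $\tilde u^k$ to $u^k$ and to $e^k$, respectively.

We call a pair of multipliers $(M_1,M_2)$ a *certificate* if $M_1(1)>0$, $M_2(1)>0$ and, for some $c>0$,

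$$\operatorname{Re}(M_1h)\,\xi^2+\operatorname{Re}(M_2h)\,\eta^2-\sqrt\kappa\,\big|M_1g-\overline{M_2}\big|\,\xi\eta\ \ge\ c|h|^2(\xi^2+\eta^2)\tag{8}$$

for all $|z|=1$ and all $\xi,\eta\ge0$.

Put $d=1-\bar z$, $\nu=|d|^2=d+\bar d\in[0,4]$ and $b=1-\gamma/2$. Direct calculation gives

$$|D|^2=\gamma^2+\beta\nu,\qquad|h|^2=\frac\nu{|D|^2},\qquad h=b|h|^2+\frac{i\gamma\sin\omega}{|D|^2},\qquad dh=|h|^2\Big(\frac\nu2-\gamma+i\sin\omega\Big).\tag{9}$$

**Lemma 2** *Under* (C1) *a certificate exists.*

*Proof* Take

$$M_1=1+\frac{1+\beta^2}{2\gamma}\,d+\frac\beta\gamma\,\nu,\qquad M_2=1+bd.$$

Both are multipliers, and both equal $1$ at $z=1$. By (9), $\operatorname{Re}(M_ih)=q_i|h|^2$, where

$$q_1=\frac{\beta\gamma}2+\frac{1+2\beta+3\beta^2}{4\gamma}\,\nu,\qquad q_2=b\Big(\beta+\frac\nu2\Big).$$

Using $D=\gamma-\bar d$, $\bar d^{\,2}=-z\nu$ and $(1+\beta^2)/2=1-\gamma b$, we find

$$D\big(M_1g-\overline{M_2}\big)=(1-\gamma b)(d+\bar d)+\beta\nu+b\bar d^{\,2}=b\nu(1+\beta-z).$$

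Hence $|M_1g-\overline{M_2}|=q_0|h|^2$, where $q_0\ge0$ and

$$q_0^2=b^2(\gamma^2+\beta\nu)\big(\beta^2+(1+\beta)\nu\big).$$

Let $\kappa^*=4/(\gamma(2-\gamma))=2/(\gamma b)$. Expanding the products gives

$$4q_1q_2-\kappa^*q_0^2=\frac b{2\gamma}\,(\beta^2+2\beta-1)\,\nu(4-\nu).$$

This is nonnegative because $\beta\ge\sqrt2-1$. Thus $\sqrt{\kappa^*}\,q_0\xi\eta\le q_1\xi^2+q_2\eta^2$, and the left side of (8) is at least

$$\big(1-\sqrt{\kappa/\kappa^*}\big)\,|h|^2\,(q_1\xi^2+q_2\eta^2).$$

Since $\kappa<\kappa^*$, $q_1\ge\beta\gamma/2$ and $q_2\ge b\beta$, inequality (8) follows. □

For $\gamma$ close to $1$ we use a multiplier with infinitely many nonzero coefficients.

**Lemma 3** *Under* (C2) *a certificate exists.*

*Proof* If $\gamma\le1/2$, then (C2) implies (C1). So let $0<\beta<1/2$.

*Step 1: reduction to one multiplier.* We take $M_1=M_2=M$. Define pointwise

$$X=\operatorname{Re}\big(M(1-g)\big),\qquad Y=\operatorname{Im}\big(M(1+g)\big),\qquad\Lambda(M)=X-|Y|.$$

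The function $\Lambda$ is superadditive and positively homogeneous in $M$. Also $Mg-\overline M=-X+iY$. If $X\ge|Y|$ and $\kappa\le2$, the left side of (8) is therefore at least

$$\Big(X-\sqrt{(X^2+Y^2)/2}\Big)(\xi^2+\eta^2)\ge\tfrac14\Lambda(M)(\xi^2+\eta^2).$$

It suffices to find a multiplier with $M(1)>0$ and $\Lambda(M)\ge c|h|^2$.

For the multiplier $M_a=1+d/(2\gamma)$, the identities (9) give

$$\Lambda(M_a)=\frac{|h|^2}{2\gamma}\Big(1+\beta\gamma-\cos\omega-(1-2\beta)|\sin\omega|\Big).\tag{10}$$

If $1/4\le\beta<1/2$, the bracket is at least $19/16-\sqrt5/2>0$, and we are done. From now on $0<\beta<1/4$.

*Step 2: a second multiplier.* For $0\le\omega\le2\pi$ write $\mathsf s=\sin(\omega/2)$ and $\mathsf c=\cos(\omega/2)$. Put $\lambda=\gamma-\frac{14}5\beta>0$ and

$$M_b(e^{i\omega})=e^{i\omega/2}\Big\{\mathsf s\big[\gamma\mathsf c+i\beta\mathsf s(1-3\mathsf s^2)\big]-\frac{i\lambda}{\sqrt2}\max(-\cos\omega,0)\Big\}.\tag{11}$$

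This function is continuous on the circle, with $M_b(1)=0$ and $M_b(\bar z)=\overline{M_b(z)}$. Its Fourier coefficients $\mu_j$ are therefore real. The expression in braces equals $\frac\gamma2\sin\omega+i\psi(\omega)$, where

$$\psi(\omega)=\beta\big(\cos\omega-\tfrac58-\tfrac38\cos2\omega\big)-\frac\lambda{\sqrt2}\max(-\cos\omega,0).$$

With the odd integer $\ell=2j-1$, we thus have

$$\mu_j=\frac1{2\pi}\int_0^{2\pi}\Big(\frac\gamma2\sin\omega\cos\frac{\ell\omega}2+\psi(\omega)\sin\frac{\ell\omega}2\Big)d\omega.$$

The integrals needed, for integer $k$, are

$$\int_0^{2\pi}\sin\omega\cos\frac{\ell\omega}2\,d\omega=\frac8{4-\ell^2},\qquad\int_0^{2\pi}\cos k\omega\,\sin\frac{\ell\omega}2\,d\omega=\frac{4\ell}{\ell^2-4k^2},$$

$$\int_{\pi/2}^{3\pi/2}(-\cos\omega)\sin\frac{\ell\omega}2\,d\omega=\frac{4\sqrt2\,\sigma_\ell}{4-\ell^2},\qquad\sigma_\ell:=\sqrt2\,\sin\frac{\ell\pi}2\cos\frac{\ell\pi}4\in\{-1,1\}.$$

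They yield

$$\mu_j=\frac{2\,(\gamma+\beta\chi_\ell-\lambda\sigma_\ell)}{\pi(4-\ell^2)},\qquad\chi_\ell:=\frac{2(\ell^2+20)}{\ell(\ell^2-16)}.\tag{12}$$

The sequence $\chi_\ell$ is odd in $\ell$. It has $\chi_1=-14/5$, $\chi_3=-58/21$ and $\chi_5=2$, and it is positive and decreasing for $\ell\ge5$. So $|\chi_\ell|\le14/5$, and the numerator in (12) is nonnegative. Hence $\mu_j\le0$ when $|\ell|\ge3$. For $\ell=1$ the numerator vanishes, and $\ell=-1$ corresponds to $j=0$. Since also $\mu_j=\mathcal O(j^{-2})$, the function $M_b$ is a multiplier.

*Step 3: $\Lambda(M_b)>0$ for $z\ne1$.* By symmetry let $0<\omega\le\pi$. We have

$$1-g=\frac{2i\mathsf s\,e^{i\omega/2}}D,\qquad1+g=\frac{2(\gamma\mathsf c+i\beta\mathsf s)\,e^{i\omega/2}}D.$$

For $W\in\mathbb C$, write $W(1-\beta z)=p-iq$ with $p,q$ real. Since $z\overline D=1-\beta z$,

$$\tfrac12|D|^2\Lambda(e^{i\omega/2}W)=\mathsf sq-|\gamma\mathsf cq-\beta\mathsf sp|.\tag{13}$$

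First take $W=\gamma\mathsf c+i\beta\mathsf s(1-3\mathsf s^2)$. From $1-\beta z=\gamma+2\beta\mathsf s^2-2i\beta\mathsf s\mathsf c$ we obtain

$$\mathsf sq=\beta\mathsf s^2\big[\gamma+(1-3\beta)\mathsf s^2+6\beta\mathsf s^4\big],\qquad\gamma\mathsf cq-\beta\mathsf sp=\beta\mathsf s^3\mathsf c\,\big[1+3\beta^2-6\beta\mathsf c^2\big].$$

The first bracket is at least $3/4$. The second has modulus at most $19/16$, and $0\le\mathsf s\mathsf c\le1/2$. So (13) is at least $\beta\mathsf s^2(3/4-19/32)>0$.

Next take $W=-i$ and $\pi/2\le\omega\le\pi$. Then $p=-\beta\sin\omega$, $q=1-\beta\cos\omega\ge1$ and $0\le\mathsf c\le\mathsf s$. So (13) equals

$$(\mathsf s-\gamma\mathsf c)q-\beta^2\mathsf s\sin\omega\ge(\beta-\beta^2)\mathsf s>0.$$

The claim now follows from (11) and the superadditivity of $\Lambda$.

*Step 4: combination.* By (10), $\Lambda(M_a)\ge\beta|h|^2/4$ on an open arc around $z=1$. Outside this arc, $\Lambda(M_b)$ has a positive minimum and $\Lambda(M_a)$ is bounded. For small $\delta>0$, the multiplier $M=M_b+\delta M_a$ therefore satisfies $M(1)=\delta>0$ and $\Lambda(M)\ge c|h|^2$ on the whole circle. □

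## 4 Convergence

### 4.1 Global convergence

We first turn a certificate into a bound on the residuals.

**Lemma 4** *Assume* (C1) *or* (C2)*. For every starting point $u^0$ and every $u^*\in\mathcal U^*$,*

$$\sum_{k=0}^\infty\|e^k\|^2\le C\|u^0-u^*\|^2.\tag{14}$$

*Proof* Translate $u^*$ to the origin, and replace $f$ by $v\mapsto f(u^*+v)-f(u^*)+v^TFu^*$. This preserves (3) and (5). We may therefore assume $u^*=0$ and $f_i\ge f_i(0)=0$.

For $\epsilon\ge0$ let $f_i^\epsilon=f_i+\frac\epsilon2\|\cdot\|^2$, and let $J_i^\epsilon$ be its proximal map. One iteration for the regularized problem is $T_\epsilon u=\beta u+\gamma\tilde u$, where

$$\tilde x=J_1^\epsilon(x+A^Ty),\qquad\tilde y=J_2^\epsilon(y-A\tilde x).$$

Each $J_i^\epsilon$ is nonexpansive, and $\|J_i^\epsilon a\|\le\|a\|/(1+\epsilon)$. Moreover $J_i^{\epsilon'}a=J_i^\epsilon\big(a+(\epsilon-\epsilon')J_i^{\epsilon'}a\big)$. By induction on $k$,

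$$\|T_\epsilon u\|\le C\|u\|,\qquad\|T_\epsilon^ku-T_{\epsilon'}^ku\|\le L_k|\epsilon-\epsilon'|\,\|u\|,\tag{15}$$

where $L_k>0$ does not depend on $\epsilon$, $\epsilon'$ or $u$.

Call $\epsilon>0$ *stable* if every orbit of $T_\epsilon$ is square summable. All large $\epsilon$ are stable, since then $\|\tilde u\|\le\|u\|/2$.

*Step 1: an estimate for stable $\epsilon$.* Extend an orbit of $T_\epsilon$ by $u^k=0$ for $k<0$. For all $k\in\mathbb Z$ put

$$\tilde u^k=\frac{u^{k+1}-\beta u^k}\gamma,\qquad e^k=u^k-\tilde u^k,\qquad w^k=Qe^k-F\tilde u^k.$$

Then $w_i^k\in\partial f_i^\epsilon(\tilde u_i^k)$ for every $k\ne-1$. Let $(M_1,M_2)$ be a certificate from Lemma 2 or 3, with coefficients $\mu_{i,j}$. Define

$$E^2=\sum_{k\in\mathbb Z}\|e^k\|^2,\qquad S=\sum_{i=1}^2\sum_{j,k}\mu_{i,j}\langle w_i^{k+j},\tilde u_i^k\rangle.$$

Let $(\hat x,\hat y)=\sum_k\tilde u^kz^{-k}$. The corresponding transform of $(e^k)$ is $-h(\hat x,\hat y)$, and that of $(w^k)$ is $(-h\hat x+gA^T\hat y,\ -A\hat x-h\hat y)$. Parseval's identity and (8) give

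$$-S=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\Big[M_1h\|\hat x\|^2+M_2h\|\hat y\|^2-\big(M_1g-\overline{M_2}\big)\hat x^HA^T\hat y\Big]d\omega\ge cE^2.\tag{16}$$

We next bound $S$ from below. Since $u^k=-\gamma\sum_{l=-1}^{k-1}e^l$, we have

$$\|\tilde u^k\|+\|w^k\|\le C\sqrt{k+2}\,E\quad(k\ge-1),\qquad\|\tilde u^{-1}\|+\|w^{-1}\|\le C\|u^0\|.$$

Both sequences vanish for $k<-1$. By the summability condition on multipliers, replacing $\tilde u^{-1}$ and $w^{-1}$ by zero changes $S$ by at most $C\|u^0\|E$. After this replacement Lemma 1 applies to each block, and $\langle w_i^k,\tilde u_i^k\rangle\ge\epsilon\|\tilde u_i^k\|^2$. Hence

$$S\ge c\,\epsilon\sum_{k\ge0}\|\tilde u^k\|^2-C\|u^0\|E.$$

Together with (16), this gives first $E\le C\|u^0\|$ and then

$$\sum_{k\ge0}\|e^k\|^2+\epsilon\sum_{k\ge0}\|\tilde u^k\|^2\le C\|u^0\|^2,\tag{17}$$

with $C$ independent of $\epsilon$.

*Step 2: every $\epsilon>0$ is stable.* Fix $\epsilon_0>0$. By (17) there is $K$ such that $\sum_{k\ge0}\|T_\epsilon^ku\|^2\le K\|u\|^2$ for all $u$ and all stable $\epsilon\ge\epsilon_0$. For each such $\epsilon$ and $u$, some $k$ with $1\le k\le N:=\lceil16K\rceil$ then satisfies $\|T_\epsilon^ku\|\le\|u\|/4$.

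Put $\delta=1/(4\max_{k\le N}L_k)$. If $\epsilon'>0$ and $|\epsilon'-\epsilon|\le\delta$, then (15) gives $\|T_{\epsilon'}^ku\|\le\|u\|/2$. So from any point, $T_{\epsilon'}$ halves the norm within $N$ steps. By (15) its orbits decay geometrically, and $\epsilon'$ is stable.

The number $\delta$ is the same for all stable $\epsilon\ge\epsilon_0$. Starting from a large $\epsilon$, we therefore reach $\epsilon_0$ in finitely many steps.

*Step 3: the limit.* Now (17) holds for all $\epsilon>0$. Each $e^k=(u^k-u^{k+1})/\gamma$ is continuous in $\epsilon$ by (15). Letting $\epsilon\to0$ in every finite partial sum proves (14). □

The next lemma holds for all $r,s>0$ and $\gamma\in(0,1)$. As in [18], it tests the VI at the following iterate and subtracts a gap term from the energy. Define

$$V_k(u)=(u^k-u)^TP(u^k-u)-(\tilde u^k-u)^TFe^k-G(\tilde u^k,u).$$

**Lemma 5** *For every $u\in\mathcal U$,*

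$$2\gamma\,G(\tilde u^k,u)\le V_k(u)-V_{k+1}(u)+C\big(\|e^k\|^2+\|e^{k+1}\|^2\big).\tag{18}$$

*For every $u^*\in\mathcal U^*$,*

$$\big|V_k(u^*)-\|u^k-u^*\|^2\big|\le C\|e^k\|\big(\|u^k-u^*\|+\|e^k\|\big).\tag{19}$$

*Proof* Write $G_k=G(\tilde u^k,u)$, $v^k=\tilde u^k-u$ and $\Delta=\tilde u^k-\tilde u^{k+1}=e^{k+1}-\beta e^k$. Taking $v=u$ and $v=\tilde u^{k+1}$ in (7) gives

$$G_k\le(v^k)^TQe^k,\qquad G_k-G_{k+1}\le\Delta^TQe^k+(v^k)^TF\Delta.\tag{20}$$

Add $2\gamma$ times the first inequality to the second. Since $2Q=2P-F$ and $\Delta-\gamma e^k=e^{k+1}-e^k$,

$$2\gamma G_k+G_k-G_{k+1}\le2\gamma(v^k)^TPe^k+(v^k)^TF(e^{k+1}-e^k)+\Delta^TQe^k.$$

The first two terms on the right are

$$2\gamma(v^k)^TPe^k=(u^k-u)^TP(u^k-u)-(u^{k+1}-u)^TP(u^{k+1}-u)-\gamma(2-\gamma)(e^k)^TPe^k,$$

$$(v^k)^TF(e^{k+1}-e^k)=(v^{k+1})^TFe^{k+1}-(v^k)^TFe^k+\Delta^TFe^{k+1}.$$

Substituting them proves (18).

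Now let $u=u^*$, and drop the index $k$ from $v^k$ and $e^k$. By (20), $0\le G_k\le C\|v\|\|e\|$. The monotonicity of each $\partial f_i$ gives $v_i^T(Qe-Fv)_i\ge0$ for $i=1,2$, that is,

$$-v_1^T(Qe)_1\le v_2^TAv_1\le v_2^T(Qe)_2.$$

Hence $\big|v^TPv-\|v\|^2\big|=|v_2^TAv_1|\le C\|v\|\|e\|$. Since $u^k-u^*=v+e$, estimate (19) follows. □

**Theorem 1** *Assume that* (1) *has a solution and that* (C1) *or* (C2) *holds. From every starting point, the sequences $\{u^k\}$ and $\{\tilde u^k\}$ generated by* (2)–(3) *converge to the same point $u^\infty\in\mathcal U^*$. Moreover,*

$$\|u^k-u^*\|\le C\|u^0-u^*\|\qquad\text{for all }k\ge0,\ u^*\in\mathcal U^*.\tag{21}$$

*Proof* Fix $u^*\in\mathcal U^*$, so that $G(\tilde u^k,u^*)\ge0$. By (14), (18) and (19),

$$\tfrac12\|u^k-u^*\|^2-C\|e^k\|^2\le V_k(u^*)\le V_0(u^*)+C\sum_{l\ge0}\|e^l\|^2\le C\|u^0-u^*\|^2.$$

Together with (14), this proves (21).

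The sequence $V_k(u^*)$ is bounded below, and by (18) its increases are summable. So it converges. Since $e^k\to0$, (19) shows that $\|u^k-u^*\|$ converges for every $u^*\in\mathcal U^*$.

Let $u^\infty$ be a cluster point of $\{u^k\}$. The graph of $\partial f$ is closed, so (5) gives $-Fu^\infty\in\partial f(u^\infty)$. Thus $u^\infty\in\mathcal U^*$. The convergent sequence $\|u^k-u^\infty\|$ has a subsequence tending to zero, so $u^k\to u^\infty$. Finally, $\tilde u^k=u^k-e^k\to u^\infty$. □

### 4.2 Convergence rate

**Theorem 2** *Under the assumptions of Theorem 1, let $R=\operatorname{dist}(u^0,\mathcal U^*)$ and $\tilde u_t=\frac1t\sum_{k=0}^{t-1}\tilde u^k$. For all $t\ge1$ and $u\in\mathcal U$,*

$$\theta(\tilde u_t)-\theta(u)+(\tilde u_t-u)^TFu\le\frac Ct\big(\|u-u^0\|^2+R^2\big),\qquad\min_{0\le k<t}\|e^k\|^2\le\frac{CR^2}t.$$

*The constant $C$ depends only on $\gamma$ and $\rho(A^TA)/(rs)$.*

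*Proof* The second bound follows from (14). For the first, sum (18), then use (14) and the convexity of $G(\cdot,u)$:

$$2\gamma t\,G(\tilde u_t,u)\le V_0(u)-V_t(u)+CR^2.$$

The gap terms in $V_0(u)-V_t(u)$ are controlled by (7):

$$G(\tilde u^t,u)-G(\tilde u^0,u)\le(\tilde u^t-\tilde u^0)^T\big\{Qe^t-F(\tilde u^t-u)\big\}.$$

So $V_0(u)-V_t(u)$ is at most a quadratic form, of norm at most $C$, in the vectors $u^0-u$, $u^t-u$, $e^0$ and $e^t$. By (14) and (21), each of them has norm at most $C(\|u-u^0\|+R)$. □

**Corollary 1** *Suppose in addition that $\mathcal X,\mathcal Y$ are polyhedral and that $\theta_1,\theta_2$ are piecewise linear-quadratic. Then $u^k\to u^\infty$ R-linearly, at a rate that depends on the problem.*

*Proof* The graph of $\partial f+F$ is a finite union of polyhedra [16, Proposition 12.30]. By Robinson's theorem [15], the inverse of such a map is locally upper Lipschitz. That is, there is $K$ such that $\operatorname{dist}(u,\mathcal U^*)\le K\|v\|$ whenever $v\in\partial f(u)+Fu$ and $\|v\|$ is small enough.

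By (5), it follows that $\operatorname{dist}(u^k,\mathcal U^*)\le K'\|e^k\|$ for some $K'$ and all large $k$. Put $S_k=\sum_{l\ge k}\|e^l\|^2$. Lemma 4, started at $u^k$, gives $S_k\le CK'^2(S_k-S_{k+1})$ for these $k$. Thus $S_k$ decays geometrically, and so does $\|u^k-u^\infty\|\le\gamma\sum_{l\ge k}\|e^l\|$. □

## 5 Sharpness of the convergence conditions

### 5.1 Condition (C1)

**Theorem 3** *Let $0<\gamma<1$, and let $A,r,s$ satisfy $rs\le\gamma(2-\gamma)\rho(A^TA)/4$. For $\theta_1=\theta_2=0$, $\mathcal X=\Re^n$ and $\mathcal Y=\Re^m$, the method* (2)–(3) *has an orbit that does not converge.*

*Proof* Let $a=\sqrt\kappa$. On the plane determined by a leading pair of singular vectors of $A$, the predictor is $\tilde x=x+ay$, $\tilde y=y-a\tilde x$. Its characteristic polynomial is $(\zeta-1)^2+\kappa\zeta$.

At $\zeta_0=-(2-\gamma)/\gamma$ this polynomial equals $(4-\kappa\gamma(2-\gamma))/\gamma^2\le0$. So it has a real root $\zeta\le\zeta_0$, and the relaxed iteration has the eigenvalue $1-\gamma+\gamma\zeta\le-1$. □

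### 5.2 Condition (C2)

The obstruction to improving (C2) is nonlinear. Cycles built from roots of unity were used for the heavy-ball method in [8]. We superpose three of them.

**Theorem 4** *For every $\kappa>2$ there are $\gamma_0<1$ and a problem* (1) *with $\rho(A^TA)=\kappa rs$, $\theta_1=\theta_2=0$ and polytopes $\mathcal X,\mathcal Y\subset\Re^6$, such that* (2)–(3) *has a nonconstant periodic orbit for every $\gamma\in(\gamma_0,1)$.*

*Proof* Identify $\Re^6$ with $\mathbb C^3$, with coordinates indexed by $l\in\{-1,0,1\}$. Let $A=aI$ with $a=\sqrt\kappa>\sqrt2$. Choose a multiple $N\ge8$ of $4$ so large that

$$\omega_l=\frac\pi2+\frac{2\pi l}N\qquad\text{satisfies}\qquad a_l:=a-2\sin\frac{\omega_l}2>0\quad\text{for each }l.$$

Define $N$-periodic sequences by

$$\tilde x^k_l=\big(2^{|l|}a_l\big)^{-1/2}e^{ik\omega_l},\qquad\tilde y_l^k=ie^{i\omega_l/2}\,\tilde x_l^k,\qquad(x_l^k,y_l^k)=g(e^{i\omega_l})\,(\tilde x_l^k,\tilde y_l^k).$$

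By the definition of $g$, they satisfy (3). Let $\mathcal X$ and $\mathcal Y$ be the convex hulls of $\{\tilde x^k\}$ and $\{\tilde y^k\}$. These polytopes do not depend on $\gamma$, and the problem has a saddle point by compactness.

It remains to verify (5). With $w^k=Q(u^k-\tilde u^k)-F\tilde u^k$, it suffices to show that

$$\langle w_1^k,\tilde x^{k+j}-\tilde x^k\rangle<0,\qquad\langle w_2^k,\tilde y^{k+j}-\tilde y^k\rangle<0\qquad(0<j<N).\tag{22}$$

First evaluate these expressions at $\gamma=1$, where $g(z)=\bar z$. The $l$-th coordinates of $w_1^k$ and $w_2^k$ are then $ia_le^{-i\omega_l/2}\tilde x_l^k$ and $ia_le^{-i\omega_l/2}\tilde y_l^k$. Therefore

$$\langle w_1^k,\tilde x^{k+j}\rangle=\langle w_2^k,\tilde y^{k+j}\rangle=\sum_l2^{-|l|}\sin\big((j+\tfrac12)\omega_l\big)=\sin\frac{(2j+1)\pi}4\,\Big(1+\cos\frac{(2j+1)\pi}N\Big).$$

The first factor is $\pm1/\sqrt2$. The second is nonnegative, and is largest exactly when $j\equiv0$ or $j\equiv-1\pmod N$. The first factor is positive for $j\equiv0$ and negative for $j\equiv-1$. So the product attains its maximum only at $j\equiv0$, which proves (22) for $\gamma=1$.

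By periodicity, (22) consists of finitely many strict inequalities, and $w^k$ is continuous in $\gamma$. Hence (22) holds for all $\gamma$ close to $1$. □

Theorems 1, 3 and 4 together give the two equivalences stated in the introduction.

## 6 Conclusions

PDHG can be made convergent on every solvable problem (1) without extrapolation, a correction matrix or a line search. A constant relaxation factor is enough. For $\gamma\le2-\sqrt2$ the exact condition is $rs>\gamma(2-\gamma)\rho(A^TA)/4$. The exact condition for all factors in $(0,1)$ to work is $rs\ge\rho(A^TA)/2$.

For a single fixed $\gamma\in(2-\sqrt2,1)$ we have not found the exact threshold for $\rho(A^TA)/(rs)$. Our results place it between $2$ and $4/(\gamma(2-\gamma))$, and show that it tends to $2$ as $\gamma\to1$. We have also not optimized the constants in Theorem 2, so the wider parameter range does not by itself imply faster convergence in practice.
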